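# Local Polynomial Estimation of Finite Population Totals under Two-Stage Sampling: Error Bounds on the Scale of the Residuals

Claude

*Autonomous unpublished manuscript*

## Abstract

We study model-assisted estimation of a total from a two-stage sample when $G$ covariates are known for all clusters. A linear estimator, which applies the population-level local polynomial smoother to successive batches of residuals, is compared with the infeasible difference estimator. The comparison is finite-sample and holds for every study variable, without a superpopulation model. Suppose that the covariates are evenly spread at the scale of the bandwidth $h$, and that $m$ clusters are drawn by simple random or rejective sampling, with probabilities bounded away from one and at least a fixed multiple of the sampling fraction. For large $mh^G$, the two root mean squared errors then agree up to a relative error of order $(mh^G)^{-1/2}$ and an additive term exponentially small in $mh^G$. A one-step version has a weaker, absolute error bound under the usual fourth-order design conditions. Lower bounds for particular designs match both terms of the general bound, the second up to a constant factor per step. We also bound the error of a variance estimator. An example shows that the mean squared error theorem of Kim, Breidt and Opsomer (2009) fails as stated for their ridge-adjusted estimator.

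**Keywords:** Cluster sampling, cross-fitting, model-assisted estimation, oracle inequality, rejective sampling.

## 1 Introduction

Survey frames often record covariates for every primary sampling unit. A model-assisted estimator fits a regression on these covariates and corrects the fitted total by a design-weighted sum of residuals. Its natural benchmark is the difference estimator, which uses the fit that a census would produce.

Breidt and Opsomer (2000) introduced local polynomial fits in this setting. Kim, Breidt and Opsomer (2009), hereafter KBO, carried the method over to two-stage designs. With $m$ of $M$ clusters sampled, their central result (Theorem 2) is that

$$
\frac{m}{M^2}(\mathrm{MSE}-\mathrm{AMSE})\to0 \tag{1}
$$

with probability one under a superpopulation model, where AMSE is the variance of the difference estimator. They assume a single covariate, a continuous mean function, bounded errors and cluster sizes, and a sampling fraction with a positive limit. They also restrict inclusion probabilities up to order four, and require $Mh^2/\log\log M\to\infty$.

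Later work treats more general fits. Sande and Zhang (2021) obtain design-unbiased estimators by subsampling. An, Dagdoug, Haziza and Tillé (2026) prove first-order equivalence to the difference estimator for any $L_2$-stable learner, using cross-fitting with conditionally independent folds. Sinai, Lei, Luo and Zheng (2026) prove asymptotic normality under strongly Rayleigh designs for fits of restricted complexity. The last two theories are asymptotic and assume a sampling fraction with a positive limit. For randomized experiments, Su, Mou, Ding and Wainwright (2023) give finite-sample bounds in terms of the error of the learner, and Song (2025) corrects least squares adjustment by a Neumann series.

An absolute remainder such as (1) says little about the variables for which regression helps most, namely those with small residuals. Nor is (1) uniform over the many variables to which one set of survey weights is applied.

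We construct a $k$-step linear estimator whose mean squared distance from the difference estimator is, for every study variable, at most

$$
L\lambda R^2+(Lk\lambda)^kT^2. \tag{2}
$$

Here $R^2$ and $T^2$ are weighted sums of squares of the residuals and of the cluster totals, each including the second-stage variances. The leverage $\lambda$ is $O\{1/(mh^G)\}$ on regular frames. The bound needs $k\lambda$ to be small and a condition on inclusion probabilities up to order $2k+2$.

With $k=1$, the design conditions of KBO suffice. On regular frames we then obtain (1) with a rate, in any dimension, when $mh^G\to\infty$ and second moments are bounded. Simple random and rejective sampling allow $k$ proportional to $mh^G$, even with a vanishing sampling fraction, and the second term of (2) becomes exponentially small. Our estimator differs from that of KBO. Some change is necessary, because (1) is false for their estimator under their assumptions.

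Several ingredients are borrowed. Stepwise correction of residuals comes from Monte Carlo approximation (Wasilkowski and Woźniakowski, 2007; Krieg, 2019). Bounds in terms of the residual are known in that literature for orthogonal projections and independently drawn points; see also Migliorati and Nobile (2022). Our batch weights follow Raj (1956), and cross-fitting is as in Chernozhukov *et al.* (2018). What is added here is the treatment of smoothers that are not projections, under given dependent two-stage designs, together with the lower bounds. The main tool is a comparison of low-degree polynomials under dependent and independent sampling. Related comparisons for equal probabilities appear in Filmus and Mossel (2019).

Sections 1.1 and 1.2 define the design and the estimator. Section 2 gives its properties, Section 3 the lower bounds, and Section 4 the counterexample. Assumptions are collected in Appendix A, and the remaining proofs are in Appendix B. The letters $c$ and $L$ denote positive constants that may change from line to line. They depend only on the constants in the assumptions, never on $M$, $m$, $h$, $k$ or the study variable. We have not tried to make them numerically useful.

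### 1.1 Two-stage design and the difference estimator

Let $C=\{1,\dots,M\}$ index the clusters. Cluster $i$ has covariate $\mathbf x_i\in\mathbb R^G$ and total $t_i$, and the target is $t_y=\sum_{i\in C}t_i$. The first-stage sample $s$ has indicators $I_i$ and inclusion probabilities $\pi_i>0$ and $\pi_{ij}$. Put

$$
m=\sum_{i\in C}\pi_i,\qquad D_i=\frac{I_i}{\pi_i},\qquad z_i=D_i-1,\qquad \|\mathbf v\|_\pi^2=\sum_{i\in C}\frac{v_i^2}{\pi_i}.
$$

Subsampling yields an unbiased estimator $\hat t_i$ with variance $V_i$. The second stage is invariant and independent (assumption B1). We may therefore regard $\hat{\mathbf t}=[\hat t_i]_{i\in C}$ as a vector with independent entries, independent of $s$ and observed only on $s$.

Let $\mathbf S$ be a nonrandom $M\times M$ matrix, with census fit $\boldsymbol\mu=\mathbf S\mathbf t$ and residual $\mathbf r=\mathbf t-\boldsymbol\mu$. The difference estimator

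$$
t_y^*=\sum_{i\in s}\frac{\hat t_i-\mu_i}{\pi_i}+\sum_{i\in C}\mu_i
$$

is unbiased, with variance

$$
\mathrm{AMSE}=\sum_{i,j\in C}\frac{\pi_{ij}-\pi_i\pi_j}{\pi_i\pi_j}r_ir_j+\sum_{i\in C}\frac{V_i}{\pi_i}.
$$

The quantities in (2) are

$$
R^2=\sum_{i\in C}\frac{r_i^2+V_i}{\pi_i},\qquad
T^2=\sum_{i\in C}\frac{t_i^2+V_i}{\pi_i},\qquad
\lambda=\max_{j\in C}\sum_{i\in C}\frac{S_{ij}^2}{\pi_i}.
$$

*Rejective sampling* with parameters $p_i\in(0,1)$, $\sum p_i=m$, is Poisson sampling with probabilities $p_i$ conditioned on sample size $m$. Equal $p_i$ give simple random sampling.

### 1.2 Stepwise Local Polynomial Regression Estimator

Let $K_{ij}=K\{(\mathbf x_j-\mathbf x_i)/h\}$. Let $\mathbf u_{ij}$ list the monomials of degree at most $q$ in $(\mathbf x_j-\mathbf x_i)/h$, beginning with 1. The local polynomial smoother is

$$
S_{ij}=\mathbf e_1'\Big(\sum_{a\in C}K_{ia}\mathbf u_{ia}\mathbf u_{ia}'\Big)^{-1}\mathbf u_{ij}K_{ij}, \tag{3}
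$$

where $\mathbf e_j$ denotes the $j$th coordinate vector. For $G=1$, it gives exactly the $\mu_i$ and $t_y^*$ of KBO. The matrix $\mathbf S$ is known from the frame, and our estimator inverts no sample-based matrix.

Fix $k\ge1$. Set $\alpha_l=1/(4k)$ for $l<k$ and $\alpha_k=(k+1)/(4k)$, so that $\sum_l\alpha_l=1/2$. Independently of everything else, give each cluster a label $(g,l)\in\{1,2\}\times\{1,\dots,k\}$ with probability $\alpha_l$. We call $g$ the *side* and write $g_i$ for the side of cluster $i$.

For a fixed side $g$, let $J_{il}$ indicate that $i$ is sampled and has label $(g,l)$. Define

$$
\rho_{il}=\frac{\pi_i\alpha_l}{1-\pi_i\sum_{l'<l}\alpha_{l'}},\qquad
\mathbf W_l=\operatorname{diag}\Big\{\frac{J_{il}}{\rho_{il}}+\sum_{l'<l}J_{il'}\Big\}_{i\in C}.
$$

The current batch thus receives an inverse probability weight, while clusters from earlier batches represent only themselves. Starting from $\boldsymbol\mu^{(0)}=\mathbf 0$, compute

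$$
\boldsymbol\mu^{(l)}=\mathbf S\big\{\boldsymbol\mu^{(l-1)}+\mathbf W_l(\hat{\mathbf t}-\boldsymbol\mu^{(l-1)})\big\},\qquad l=1,\dots,k. \tag{4}
$$

Only sampled $\hat t_i$ enter (4). Let $\hat\mu_i$ be the $i$th entry of $\boldsymbol\mu^{(k)}$ computed from the side opposite to $g_i$. The estimator is

$$
\tilde t_y=\sum_{i\in s}\frac{\hat t_i-\hat\mu_i}{\pi_i}+\sum_{i\in C}\hat\mu_i. \tag{5}
$$

Expectations $E$ are over both sampling stages and the labels, and $\mathrm{MSE}=E(\tilde t_y-t_y)^2$. One may average $\hat{\boldsymbol\mu}$ over several labelings, or over all of them. By convexity, the upper bounds below remain valid.

For fixed-size designs we also use the *centered smoother*

$$
\mathbf S_c=\mathbf S+m^{-1}\boldsymbol\pi\mathbf 1'(\mathbf I-\mathbf S),\qquad \boldsymbol\pi=[\pi_i]_{i\in C}.
$$

It gives the same $t_y^*$ and AMSE as $\mathbf S$, because $\sum_i\pi_iz_i=0$.

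## 2 Properties

### 2.1 Weighting and Calibration

Every operation in (4) and (5) is linear. Hence $\tilde t_y=\sum_{i\in s}\omega_i\hat t_i$, with weights that are the same for all study variables. Under Poisson sampling, $z_i$ is independent of $\hat\mu_i$ given the labels, and $\tilde t_y$ is exactly unbiased.

Both (3) and its centered version reproduce polynomials of degree $q$. For such control variables $R=0$, so the calibration error is governed by the second term of (2) alone.

Calibration can be made exact if no sample is globally degenerate. Let $\mathbf v_i$ be a basis of these polynomials evaluated at $\mathbf x_i$, scaled so that $\sum_C\mathbf v_i\mathbf v_i'=M\mathbf I$. Suppose that $\min\pi_i\ge c$ and that $\sum_s\mathbf v_i\mathbf v_i'/\pi_i\succeq cM\mathbf I$ for all possible samples. Add $(\sum_C\mathbf v_i-\sum_s\omega_i\mathbf v_i)'\hat{\boldsymbol\beta}$ to (5), where $\hat{\boldsymbol\beta}$ is the design-weighted least squares coefficient of $\hat t_i$ on $\mathbf v_i$. We have $|\hat{\boldsymbol\beta}|^2\le\|\hat{\mathbf t}\|_\pi^2/(cM)$, and this bound is independent of the weights. Theorem 1 below, applied to the control variables, shows that the addition has mean square at most $(Lk\lambda)^kT^2$. The form of (2) is therefore preserved.

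### 2.2 Finite-Sample and Asymptotic Properties

Assumption B2($l$) says that polynomials of degree $j\le l$ in the sample indicators have second moments at most $\Gamma^j$ times a bound valid under independent sampling. The following designs satisfy it.

**Proposition 1** *There is an absolute constant $d_0$ for which the following hold.*

*(a) Conditions A5–A7 of KBO imply B2(2) for large $M$, with $\Gamma$ independent of $M$.*

*(b) B2($l$) holds simultaneously for all $l$ under:*

- *Poisson sampling, with $\Gamma=1$;*
- *rejective sampling with $\sum p_i(1-p_i)\ge d_0$, with an absolute constant $\Gamma$;*
- *Sampford sampling with $\sum\pi_i(1-\pi_i)\ge d_0$, with $\Gamma=8/(1-\max\pi_i)$.*

Our main result places no condition on the study variable, the cluster sizes or the sampling fraction. The covariates enter only through $\lambda$.

**Theorem 1** *Let $\mathbf S$ be any matrix. Assume B1 and B2($k+1$), and suppose that $\theta=16\Gamma k\lambda\le1/4$. For any study variable, put*

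$$
\Delta=20\,\Gamma\lambda^{1/2}\big\{R+\theta^{(k-1)/2}\,T\big\}.
$$

*Then*

$$
E(\tilde t_y-t_y^*)^2\le\Delta^2,\qquad E\sum_{i\in C}D_i^2(\hat\mu_i-\mu_i)^2\le\Delta^2. \tag{6}
$$

*In particular, $|E\tilde t_y-t_y|\le\Delta$ and $|\mathrm{MSE}^{1/2}-\mathrm{AMSE}^{1/2}|\le\Delta$.*

We now specialize to (3). Assumption B3 requires a regular frame, meaning that the covariates are evenly spread at scale $h$, together with $\min\pi_i\ge c_0m/M$.

**Theorem 2** *Assume B1 and B3, let $\mathbf S$ be given by (3), and suppose that $mh^G\ge L$.*

*(a) If B2(2) holds and $k=1$, then every study variable satisfies*

$$
\frac m{M^2}E(\tilde t_y-t_y^*)^2\le\frac{L\bar T^2}{mh^G},\qquad
\frac m{M^2}\,|\mathrm{MSE}-\mathrm{AMSE}|\le\frac{L\bar T^2}{(mh^G)^{1/2}},
$$

*where $\bar T^2=M^{-1}\sum_C(t_i^2+V_i)$.*

*(b) Let the first stage be rejective with $\max p_i\le\bar p<1$. There is a constant $c_1>0$ such that the estimator built from $\mathbf S_c$ with $k=\lfloor c_1mh^G\rfloor$ satisfies, for every study variable,*

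$$
|\mathrm{MSE}^{1/2}-\mathrm{AMSE}^{1/2}|\le\{E(\tilde t_y-t_y^*)^2\}^{1/2}
\le\frac{L}{(mh^G)^{1/2}}\big(\mathrm{AMSE}^{1/2}+2^{-k}T\big).
$$

Part (a) gives (1), with a rate, under the assumptions of KBO and three mild additions. Their covariate density must be bounded away from zero and infinity, their kernel must be nonnegative and positive at zero, and the $V_i$ must be bounded on average. In that setting the bandwidth condition weakens from $Mh^2/\log\log M\to\infty$ to $Mh/\log M\to\infty$. The logarithm serves only to make a random frame regular.

Part (b) replaces the absolute error in (1) by a relative one:

$$
\frac{\mathrm{MSE}}{\mathrm{AMSE}}=1+O\{(mh^G)^{-1/2}\}
\quad\text{uniformly over all variables with } \mathrm{AMSE}\ge4^{-k}T^2>0. \tag{7}
$$

For an illustration, take single-stage sampling and $t_i=\psi(\mathbf x_i)$, where $\psi$ has continuous derivatives up to an integer order $\beta\le q+1$. Taylor's theorem and Lemma 3 of Appendix B give $\max|r_i|=O(h^\beta)$. If $mh^G$ is a sufficiently large multiple of $\log m$, then part (b) yields

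$$
M^{-1}\mathrm{MSE}^{1/2}=O\{m^{-1/2}(m^{-1}\log m)^{\beta/G}\}.
$$

Statement (1) would give only $o(m^{-1/2})$.

For variance estimation, put $\Lambda_{ij}=(\pi_{ij}-\pi_i\pi_j)/\pi_{ij}$ and use the residual formula of KBO with our fits:

$$
\hat V=\sum_{i,j\in C}\Lambda_{ij}D_iD_j(\hat t_i-\hat\mu_i)(\hat t_j-\hat\mu_j)+\sum_{i\in C}D_i\hat V_i.
$$

**Theorem 3** *Add B4 to the conditions of Theorem 1. Put $U_i=(1-\pi_i)(\hat t_i-\mu_i)^2/\pi_i+\hat V_i$ and $F^2=\sum_CEU_i^2/\pi_i$. Then*

$$
E|\hat V-\mathrm{AMSE}|\le(1+\kappa)(2R\Delta+\Delta^2)+\Gamma\big(\sqrt2\,F+4\kappa m^{-1/2}R^2\big).
$$

In the setting of (7), the proof of Theorem 2(b) shows that $\kappa\le L$ and that $R^2\le L\cdot\mathrm{AMSE}$ for $\mathbf S_c$. Hence $\hat V/\mathrm{MSE}\to1$ in mean when $mh^G\to\infty$ and the fourth-moment condition $F=o(\mathrm{AMSE})$ holds. By Slutsky's lemma, $(\tilde t_y-t_y)/\hat V^{1/2}$ is then asymptotically standard normal whenever the standardized difference estimator is. Chauvet and Vallée (2020) give sufficient conditions for the latter.

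## 3 Lower Bounds

Consider single-stage sampling, so that $\hat t_i=t_i$. Let $\check t$ be any estimator, possibly nonlinear, biased or randomized, and let $a,b\ge0$ satisfy

$$
E(\check t-t_y^*)^2\le aR^2+bT^2\quad\text{for all }\mathbf t\in\mathbb R^M. \tag{8}
$$

Theorem 1 achieves $a=800\Gamma^2\lambda$ and $b=800\Gamma^2\lambda(16\Gamma k\lambda)^{k-1}$.

**Theorem 4** *Let $0<f\le1/2$.*

*(a) Let $\mathbf S$ be given by (3), assume B3 and $Mh^G\ge L$, and use Bernoulli sampling with $\pi_i=f$. Then (8) implies $a+b\ge c/(1+mh^G)$.*

*(b) Let $k$ and $N$ be positive integers with $Nf\ge2(k+1)$. There are a frame whose local constant smoother has $\lambda=1/(Nf)$, and a design with $\pi_i=f$ satisfying B2($k+1$) with $\Gamma=10$, for which (8) implies*

$$
b\ge\tfrac12(k+1)!\,\lambda^k.
$$

*Under Bernoulli sampling from the same frame, (8) implies $b\ge4^{-1/\lambda}$.*

In the setting of part (a), therefore, some estimator achieves $\sup_{\mathbf t}E(\check t-t_y^*)^2/T^2\to0$ if and only if $mh^G\to\infty$. The first rate in Theorem 2(a) is optimal there.

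Part (b) shows that, under the hypotheses of Theorem 1, our coefficient of $T^2$ is optimal up to a factor $L^k$, however large $a$ is allowed to be. An exponentially small term can be unavoidable even under independent sampling. The frame in part (b) has tied covariates, and we do not claim that this term is needed on every regular frame.

## 4 Example: Failure of the ridge-adjusted estimator

For $q=G=1$, KBO use (5) with $\hat\mu_i$ replaced by

$$
\mathbf e_1'\big(\mathbf X_{si}'\mathbf W_{si}\mathbf X_{si}+\delta M^{-2}\mathbf I\big)^{-1}\mathbf X_{si}'\mathbf W_{si}\hat{\mathbf t}_s.
$$

Here $\delta>0$ is fixed, $\mathbf X_{si}$ has rows $(1,x_j-x_i)$ for $j\in s$, and $\mathbf W_{si}=\operatorname{diag}\{K_{ij}/(\pi_jh)\}_{j\in s}$. Local linear fits are known to be unstable in sparse windows (Seifert and Gasser, 1996). This ridge is too small to control the instability under fourth-order design conditions.

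Take the Epanechnikov kernel, $h=M^{-1/5}$, $m=\lfloor M/2\rfloor$ and one element per cluster. Let the $x_i$ be independent uniform variables on $[0,1]$, indexed so that $x_1<\dots<x_M$. Let the $t_i$ be independent symmetric signs, independent of the covariates. With probability $m^{-2}$, select the set $s_0$ formed by clusters 1 and 2 and the last $m-2$ clusters. Otherwise draw a simple random sample of size $m$.

Simple random sampling satisfies the design conditions A6 and A7 of KBO. The mixture changes every moment in those conditions by $O(m^{-2})$, so it satisfies them too. Their other assumptions are immediate.

**Proposition 2** *In this example $mM^{-2}\mathrm{AMSE}$ is almost surely bounded as $M\to\infty$. For all large $M$, however, the estimator of KBO has $mM^{-2}\mathrm{MSE}\ge cM^{1/5}$ with probability at least $1/10$ over the population. Thus (1) fails.*

*Proof.* Boundedness follows from Proposition 1(a) and Lemma 3.

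Put $\epsilon=x_2-x_1$. Consider the event that $1\le M\epsilon\le2$, that $x_2\le h/8$, that $[h/4,h/2]$ contains at least $Mh/8$ covariates, and that the last $m-2$ covariates exceed $1/4$. Its probability tends to $e^{-1}-e^{-2}>1/5$.

Work on this event, with $s=s_0$ and $M$ large. A window containing $x_1$ then contains no sampled cluster besides 1 and 2. For a given $i$, write $u=x_1-x_i$, $v=x_2-x_i$, $W_j=K_{ij}/(\pi_jh)$ and $\delta'=\delta M^{-2}$. Inverting the $2\times2$ matrix shows that the coefficient of $t_1$ in the fit at $x_i$ is

$$
w_i=\frac{W_1(W_2v\epsilon+\delta')}{W_1W_2\epsilon^2+\delta'W_1(1+u^2)+\delta'W_2(1+v^2)+\delta'^2}.
$$

Hence $w_1,w_2\in[0,1]$. For $i>2$ we have $v<0$, so $w_i\le1$.

If $x_i\in[h/4,h/2]$, then $W_1$ and $W_2$ are of exact order $1/h$ and $v\le-h/8$. The denominator is at most $L/(Mh)^2$, so $w_i\le1-cMh$. The coefficient of $t_1$ in the estimation error is therefore

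$$
\pi_1^{-1}-1+\sum_{i\in C}(1-D_i)w_i\le L+M-cM^2h^2\le-c'M^2h^2.
$$

Given the other $t_i$, at least one sign of $t_1$ makes the absolute error at least $c'M^2h^2$. For that sign, the sample $s_0$ alone gives $mM^{-2}\mathrm{MSE}\ge cMh^4=cM^{1/5}$. ∎

Theorem 2(a) applies to this example, so estimator (5) with $k=1$ does satisfy (1).

## A Appendix: Assumptions

- **B1** *The second-stage design in a cluster does not depend on $s$, and clusters are subsampled independently. Each $\hat t_i$ is unbiased for $t_i$, with finite variance $V_i$.*

- **B2($l$)** *There is $\Gamma\ge1$ such that, for $1\le j\le l$ and every polynomial $X=\sum_{A\subseteq C,\,|A|\le j}a_A\prod_{i\in A}z_i$ with real coefficients,*
$$
EX^2\le\Gamma^j\sum_Aa_A^2\prod_{i\in A}\pi_i^{-1}.
$$

- **B3** *The covariates lie in $[0,1]^G$, $h\le1/4$, and $\min\pi_i\ge c_0m/M$ with $c_0>0$. The kernel is bounded and nonnegative, vanishes outside $[-1,1]^G$, and is bounded away from zero near the origin. The cube $[0,1]^G$ has a grid partition into cubes of side $\ell\le\eta h$, each containing between $\varphi_0M\ell^G$ and $\varphi_1M\ell^G$ covariates. Here $0<\varphi_0\le\varphi_1$, and $\eta\le1/4$ is a sufficiently small constant determined by $G$, $q$ and $K$.*

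- **B4** *The first stage has fixed size or is Poisson. For $i\ne j$, $\pi_{ij}>0$ and $|\Lambda_{ij}|\le\kappa/m$. Each $\hat V_i$ is computed from the subsample of cluster $i$ and is unbiased for $V_i$.*

Suppose that the covariates are independent draws from a density bounded away from zero and infinity, and that $Mh^G/\log M\to\infty$. Chernoff's bound and the Borel–Cantelli lemma then show that the partition in B3 exists almost surely for all large $M$.

The only consequences of A5–A7 of KBO that we use are the following, where $\bar I_i=I_i-\pi_i$ and the indices are distinct:

$$
\min\pi_i\ge c,\qquad
|E\bar I_i\bar I_j|+|E\bar I_i^2\bar I_j\bar I_a|\le\frac LM,\qquad
|E\bar I_i\bar I_j\bar I_a\bar I_b|\le\frac L{M^2}. \tag{9}
$$

## B Appendix: Proofs

We use two reference laws. Under $E_\circ$, the first stage is Poisson with probabilities $\pi_i$. Under $E_*$, the $z_i$ in a multilinear polynomial are replaced by independent variables with mean zero and variance $1/\pi_i$. Labels and subsamples keep their distributions in both cases. Assumption B2 then reads $EX^2\le\Gamma^jE_*X^2$.

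### B.1 Proof of Theorem 1

**Lemma 1** *Assume B2($j+1$) and fix a side $g$. Let the entries of $\mathbf Y=[Y_i]_{i\in C}$ be polynomials of degree at most $j$ in the $J_{al}$ of that side, with nonrandom coefficients. Then*

$$
E\Big(\sum_{i:g_i\ne g}z_iY_i\Big)^2\le\Gamma^{j+1}4^jE_\circ\|\mathbf Y\|_\pi^2,\qquad
E\sum_{i:g_i\ne g}D_i^2Y_i^2\le2\Gamma^{j+1}4^jE_\circ\|\mathbf Y\|_\pi^2.
$$

*Proof.* We have $J_{al}^2=J_{al}$, and $J_{al}J_{al'}=0$ for $l\ne l'$. Each $Y_i$ is therefore a linear combination of products $\prod_{a\in A}(J_{al_a}-\pi_a\alpha_{l_a})$ over sets $A$ with $|A|\le j$. Given the labels, this expression is multilinear in the $z_a$ with $g_a=g$. It involves no $z_i$ from the other side.

Apply B2 conditionally on the labels, and use $E_*z_i^2=1/\pi_i$ and $E_*D_i^2\le2/\pi_i$. The two left sides are then at most one and two times $\Gamma^{j+1}\sum_iE_*Y_i^2/\pi_i$, respectively. It remains to show that $E_*Y_i^2\le4^jE_\circ Y_i^2$.

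Under both laws, the vectors $(J_{al})_{l\le k}$ are independent over $a$, with means $\pi_a\boldsymbol\alpha$. Their covariance matrices satisfy

$$
\boldsymbol\Sigma_a^*\preceq(\pi_a+\pi_a^2)\operatorname{diag}\boldsymbol\alpha,\qquad
\boldsymbol\Sigma_a^\circ=\pi_a\operatorname{diag}\boldsymbol\alpha-\pi_a^2\boldsymbol\alpha\boldsymbol\alpha'\succeq\tfrac12\pi_a\operatorname{diag}\boldsymbol\alpha,
$$

where the last step uses $\sum\alpha_l=1/2$. Thus $\boldsymbol\Sigma_a^*\preceq4\boldsymbol\Sigma_a^\circ$. Under either law, terms with different sets $A$ are orthogonal, and the second moment of the part indexed by $A$ is a quadratic form in $\bigotimes_{a\in A}\boldsymbol\Sigma_a$. That form is at most $4^{|A|}$ times as large under $E_*$ as under $E_\circ$. ∎

To prove the theorem, condition first on $\hat{\mathbf t}$ and fix a side. Put $\mathbf Z_l=\mathbf W_l-\mathbf I$. Recursion (4) gives

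$$
\boldsymbol\mu^{(l)}-\mathbf S\hat{\mathbf t}
=\mathbf S\mathbf Z_l\big\{(\mathbf I-\mathbf S)\hat{\mathbf t}-(\boldsymbol\mu^{(l-1)}-\mathbf S\hat{\mathbf t})\big\}.
$$

Let $\mathbf P_j=\mathbf S\mathbf Z_k\cdots\mathbf S\mathbf Z_{k-j+1}$. Iterating,

$$
\boldsymbol\mu^{(k)}-\mathbf S\hat{\mathbf t}
=\sum_{j=1}^{k-1}(-1)^{j-1}\mathbf P_j(\mathbf I-\mathbf S)\hat{\mathbf t}+(-1)^{k-1}\mathbf P_k\hat{\mathbf t}. \tag{10}
$$

Every term but the last depends on $\hat{\mathbf t}$ only through its residual.

Under $E_\circ$, condition on the $J_{il'}$ with $l'<l$. If cluster $i$ has already appeared, the $i$th diagonal entry of $\mathbf Z_l$ is zero. Otherwise $J_{il}$ is Bernoulli with probability $\rho_{il}$. The diagonal entries are therefore conditionally independent and centered, with variances at most $1/(\pi_i\alpha_l)$. Since $\|\mathbf S\mathbf e_i\|_\pi^2\le\lambda$, every vector $\mathbf v$ determined by earlier batches satisfies

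$$
E_\circ\|\mathbf S\mathbf Z_l\mathbf v\|_\pi^2\le\frac{\lambda}{\alpha_l}E_\circ\|\mathbf v\|_\pi^2.
$$

Now $\alpha_k\ge1/4$ and $\alpha_l\ge1/(4k)$. For nonrandom $\mathbf v$ it follows that

$$
E_\circ\|\mathbf P_j\mathbf v\|_\pi^2\le4\lambda(4k\lambda)^{j-1}\|\mathbf v\|_\pi^2. \tag{11}
$$

For a random vector $\mathbf d$, let $\mathcal N(\mathbf d)$ denote either of the seminorms $\{E(\mathbf z'\mathbf d)^2\}^{1/2}$ and $\{E\sum_iD_i^2d_i^2\}^{1/2}$. The entries of $\mathbf P_j\mathbf v$ have degree at most $j$ in the $J_{al}$. Form the cross-fitted vector whose $i$th entry is that of $\mathbf P_j\mathbf v$ computed from the side opposite to $g_i$. Applying Lemma 1 and (11) to both sides bounds either seminorm of this vector by

$$
2\big\{\Gamma^{j+1}4^j\cdot4\lambda(4k\lambda)^{j-1}\big\}^{1/2}\|\mathbf v\|_\pi
=8\Gamma\lambda^{1/2}\theta^{(j-1)/2}\|\mathbf v\|_\pi.
$$

Next average over the second stage. We have $E\|\hat{\mathbf t}\|_\pi^2=T^2$ and

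$$
E\|(\mathbf I-\mathbf S)\hat{\mathbf t}\|_\pi^2=\|\mathbf r\|_\pi^2+\sum_jV_j\|(\mathbf I-\mathbf S)\mathbf e_j\|_\pi^2\le(1+\lambda^{1/2})^2R^2.
$$

Since $\theta\le1/4$ and $\lambda\le1/64$, summing the terms of (10) gives

$$
\mathcal N(\hat{\boldsymbol\mu}-\mathbf S\hat{\mathbf t})\le\Gamma\lambda^{1/2}\{18R+8\theta^{(k-1)/2}T\}.
$$

Also $E\|\mathbf S(\hat{\mathbf t}-\mathbf t)\|_\pi^2\le\lambda\sum_jV_j\le\lambda R^2$. Because $\hat{\mathbf t}$ is independent of $s$, it follows that $\mathcal N(\mathbf S\hat{\mathbf t}-\boldsymbol\mu)\le(\Gamma\lambda)^{1/2}R$. Hence $\mathcal N(\hat{\boldsymbol\mu}-\boldsymbol\mu)\le\Delta$.

This proves (6), because $\tilde t_y-t_y^*=-\mathbf z'(\hat{\boldsymbol\mu}-\boldsymbol\mu)$. The last two claims follow from the unbiasedness of $t_y^*$ and the triangle inequality. ∎

### B.2 Proof of Proposition 1

Write $E_{\mathbf p}$ and $\Pr_{\mathbf p}$ for Poisson sampling with probabilities $p_i$.

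**Lemma 2** *Suppose that $p_i\le2\pi_i$ for all $i$, and let $X$ be multilinear of degree at most $j$ in the $z_i$. Then*

$$
E_{\mathbf p}X^2\le3^j\exp\Big\{\sum_i(p_i-\pi_i)^2/\pi_i\Big\}E_*X^2.
$$

*Proof.* The variable $\pi_i^{1/2}z_i$ has mean $\beta_i=(p_i-\pi_i)/\pi_i^{1/2}$ and variance at most 2. Since $(a+b\beta_i)^2\le(1+\beta_i^2)(a^2+b^2)$, the second-moment matrix of $(1,\pi_i^{1/2}z_i)$ is at most $(1+\beta_i^2)\operatorname{diag}(1,3)$. Take the Kronecker product over $i$. ∎

*Part (a).* By (9),

$$
E\Big(\sum_ia_iz_i\Big)^2\le L\sum_ia_i^2+\frac LM\Big(\sum_i|a_i|\Big)^2\le L\sum_ia_i^2.
$$

For a symmetric array with $a_{ii}=0$, separate pairs having two, one or no indices in common:

$$
E\Big(\sum_{i<j}a_{ij}z_iz_j\Big)^2\le L\sum_{i,j}a_{ij}^2+\frac LM\sum_i\Big(\sum_j|a_{ij}|\Big)^2+\frac L{M^2}\Big(\sum_{i,j}|a_{ij}|\Big)^2\le L\sum_{i,j}a_{ij}^2.
$$

Adding the three homogeneous parts of $X$ by the triangle inequality proves B2(2).

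*Part (b).* The Poisson case follows from orthogonality and $\operatorname{Var}z_i\le1/\pi_i$.

For rejective sampling, put $n=\sum I_i$ and $d=\sum p_i(1-p_i)$. We use Platonov's local limit theorem (see Pitman, 1997). It states that a sum $Y$ of independent indicators with standard deviation $\sigma$ satisfies

$$
\sup_j\big|\sigma\Pr(Y=j)-(2\pi)^{-1/2}e^{-(j-EY)^2/(2\sigma^2)}\big|\le L/\sigma,
$$

with $L$ absolute. As $d\to\infty$, it gives, uniformly in $i$,

$$
\frac{\pi_i}{p_i}=\frac{\Pr_{\mathbf p}(n-I_i=m-1)}{\Pr_{\mathbf p}(n=m)}\to1. \tag{12}
$$

Choose $d_0$ so that $d\ge d_0$ implies $p_i\le2\pi_i$ and $\Pr_{\mathbf p}(n=m)\ge1/(3\sqrt d)$.

Expand a polynomial $X$ of degree at most $j$ in the orthonormal products of $\chi_i=(I_i-p_i)/\{p_i(1-p_i)\}^{1/2}$, with coefficients $b_A$. Let $\mathbf Q_i$ be the matrix of multiplication by $e^{\mathrm i\phi I_i}$ in the basis $(1,\chi_i)$. It is unitary, and its off-diagonal entries have squared modulus $\zeta_i=4p_i(1-p_i)\sin^2(\phi/2)$.

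With $\mathbf H=\operatorname{diag}(1,2^{-1/2})$, the matrix $\mathbf H\mathbf Q_i\mathbf H$ has squared Frobenius norm $(5-\zeta_i)/4$ and determinant of modulus $1/2$. Its larger singular value is thus

$$
\tfrac14\big(\sqrt{9-\zeta_i}+\sqrt{1-\zeta_i}\big)\le1-\zeta_i/8.
$$

Now $E_{\mathbf p}(X^2e^{\mathrm i\phi n})$ is the quadratic form of $\bigotimes_i\mathbf H\mathbf Q_i\mathbf H$ at the vector $[2^{|A|/2}b_A]$. For $|\phi|\le\pi$, therefore,

$$
|E_{\mathbf p}(X^2e^{\mathrm i\phi n})|\le2^je^{-d\phi^2/(2\pi^2)}E_{\mathbf p}X^2.
$$

Fourier inversion gives $E_{\mathbf p}(X^2\mathbf 1_{\{n=m\}})\le2^j\{\pi/(2d)\}^{1/2}E_{\mathbf p}X^2$. Dividing by $\Pr_{\mathbf p}(n=m)$,

$$
EX^2\le4\cdot2^jE_{\mathbf p}X^2. \tag{13}
$$

Apply (13) to $X=\sum_i(\pi_i-p_i)(I_i-p_i)/p_i$ and use $(EX)^2\le EX^2$. This gives $\sum(\pi_i-p_i)^2/p_i\le8$, and hence $\sum(\pi_i-p_i)^2/\pi_i\le16$. Lemma 2 and (13) now yield B2 with $\Gamma=24e^{16}$.

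Finally, the design of Sampford (1967) has a density proportional to $\sum_{i\in s}(1-\pi_i)$ with respect to the rejective design with $p_i=\pi_i$. That density is at most $1/(1-\max\pi_i)$. Apply (13) and $E_\circ X^2\le E_*X^2$. ∎

### B.3 Proof of Theorem 2

**Lemma 3** *Under B3, the smoother (3) is well defined and $|S_{ij}|\le L/(Mh^G)$. Each row and column has at most $LMh^G$ nonzero entries. Consequently $\lambda\le L/(mh^G)$, and the absolute row sums, absolute column sums and spectral norm of $\mathbf S$ are at most $L$.*

*Proof.* Choose $a\in(0,1]$ such that $K$ is bounded away from zero on $[-a,a]^G$. For every $i$, the set $\{\mathbf u:\mathbf x_i+h\mathbf u\in[0,1]^G\}$ contains one of the $2^G$ orthants of that cube.

Let $P$ be a polynomial of degree at most $q$ with unit coefficient vector. By compactness, the integral of $P^2$ over this orthant is at least $c$, and $P^2$ has a bounded Lipschitz constant there. The lower Riemann sum over the rescaled grid cells inside the orthant is thus at least $c-L\eta\ge c/2$. Hence

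$$
\sum_jK_{ij}P^2\{(\mathbf x_j-\mathbf x_i)/h\}\ge cMh^G.
$$

This bounds the smallest eigenvalue of the matrix inverted in (3), and so bounds $|S_{ij}|$. A nonzero entry requires $\|\mathbf x_i-\mathbf x_j\|_\infty\le h$, and the upper cell counts bound the number of such entries. The remaining claims follow, the last by the Schur test. ∎

*Part (a).* Lemma 3 gives $\theta\le1/4$ and $R^2+T^2\le LM^2\bar T^2/m$. By B2, $\mathrm{AMSE}\le\Gamma R^2$. Apply Theorem 1 and the inequality $|\mathrm{MSE}-\mathrm{AMSE}|\le\Delta(2\,\mathrm{AMSE}^{1/2}+\Delta)$.

*Part (b).* Let $\lambda_c$ and $R_c$ refer to $\mathbf S_c$. We have $\|\boldsymbol\pi\|_\pi^2=m$, and $|\mathbf 1'\mathbf S\mathbf e_j|\le(m\lambda)^{1/2}$ by the Cauchy–Schwarz inequality. So $\lambda_c^{1/2}\le2\lambda^{1/2}+m^{-1/2}$, which gives $\lambda_c\le L_1/(mh^G)$ for a constant $L_1$. The residual for $\mathbf S_c$ is $\mathbf r_c=\mathbf r-\boldsymbol\pi\mathbf 1'\mathbf r/m$.

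Hájek (1964, Section 5) proves that under rejective sampling, as $d\to\infty$,

$$
\pi_i\pi_j-\pi_{ij}=d^{-1}\pi_i(1-\pi_i)\pi_j(1-\pi_j)\{1+o(1)\}
$$

uniformly in $i\ne j$. Here $(1-\bar p)m\le d\le m$, and $m\ge mh^G$ is large. With (12), we obtain

$$
c\,\pi_i\pi_j/m\le\pi_i\pi_j-\pi_{ij}\le L\pi_i\pi_j/m.
$$

The upper bound gives $\kappa\le L$ in B4. By the lower bound and the Sen–Yates–Grundy formula, the first-stage part of AMSE is

$$
\frac12\sum_{i\ne j}(\pi_i\pi_j-\pi_{ij})\Big(\frac{r_i}{\pi_i}-\frac{r_j}{\pi_j}\Big)^2
\ge\frac c{2m}\sum_{i,j}\pi_i\pi_j\Big(\frac{r_i}{\pi_i}-\frac{r_j}{\pi_j}\Big)^2=c\|\mathbf r_c\|_\pi^2.
$$

Thus $R_c^2\le L\cdot\mathrm{AMSE}$.

Take $\Gamma$ from Proposition 1(b) and $c_1=1/(64\Gamma L_1)$. Then $k\ge1$, $\theta\le1/4$ and $\theta^{(k-1)/2}\le2^{1-k}$. Theorem 1 applied to $\mathbf S_c$ completes the proof. ∎

### B.4 Proof of Theorem 3

Put $\hat r_i=\hat t_i-\mu_i$, and let $V^\dagger$ be $\hat V$ with $\boldsymbol\mu$ in place of $\hat{\boldsymbol\mu}$. The symmetric matrix $[\Lambda_{ij}]_{i,j\in s}$ has absolute row sums at most $1+\kappa$, and $E\sum D_i^2\hat r_i^2=R^2$. By (6) and the Cauchy–Schwarz inequality,

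$$
E|\hat V-V^\dagger|\le(1+\kappa)(2R\Delta+\Delta^2).
$$

Since $D_i^2=D_i/\pi_i$,

$$
V^\dagger=\sum_iD_iU_i+\sum_{i\ne j}\Lambda_{ij}(D_i\hat r_i)(D_j\hat r_j).
$$

Taking expectations gives $EV^\dagger=\mathrm{AMSE}$. Given the subsamples, $V^\dagger$ is multilinear of degree two in the $z_i$. Hence B2 gives

$$
\operatorname{Var}V^\dagger\le E(V^\dagger-E_*V^\dagger)^2\le\Gamma^2\operatorname{Var}_*V^\dagger.
$$

Under $E_*$, the first sum has variance at most $2F^2$. The variables $D_i\hat r_i$ are independent, with means $r_i$ and variances $v_i$ satisfying $\sum v_i\le2R^2$. Also $\sum_j|r_j|\le m^{1/2}R$. The second sum therefore has variance

$$
4\sum_iv_i\Big(\sum_{j\ne i}\Lambda_{ij}r_j\Big)^2+2\sum_{i\ne j}\Lambda_{ij}^2v_iv_j\le\frac{16\kappa^2R^4}m.
$$

Adding the two standard deviations proves the theorem. ∎

### B.5 Proof of Theorem 4

*Part (a).* Partition $[0,1]^G$ into congruent cubes of side between $4h$ and $8h$. Let $C_\nu$ be the set of clusters in cube $\nu$, and $C_\nu^\circ$ the set in the concentric cube of side $h$. By B3,

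$$
|C_\nu|\le LMh^G,\qquad\sum_\nu|C_\nu^\circ|\ge cM.
$$

For $i\in C_\nu^\circ$ we have $\sum_{j\in C_\nu}S_{ij}=1$. Since $Mh^G$ is large, Lemma 3 gives $0\le S_{ii}\le1/2$.

Use the prior $t_i=\vartheta_\nu+\varepsilon_i$ for $i\in C_\nu$, with all $\vartheta_\nu$ and $\varepsilon_i$ independent standard normal. Given the data, the $\vartheta_\nu$ are independent with variances $1/(1+n_\nu)$, where $n_\nu=|s\cap C_\nu|$. They are also independent of the unobserved $\varepsilon_i$. The unobserved part of $t_y^*$ is $-\sum_{j\notin s}(\mathbf S'\mathbf z)_jt_j$. The Bayes risk for estimating $t_y^*$ is therefore at least

$$
\sum_\nu E\frac{H_\nu^2}{1+n_\nu},\qquad H_\nu=\sum_{i\in C}\sum_{j\in C_\nu}S_{ij}z_i(1-I_j).
$$

Put $\sigma^2=(1-f)/f$ and $Y_\nu=\sum_{i\in C_\nu^\circ}z_i$. By independence, for $i\in C_\nu^\circ$,

$$
E(H_\nu z_i)=(1-f)\{\sigma^2(1-S_{ii})+S_{ii}\}\ge\sigma^2/4.
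$$

Conditioning on $I_j=1$ for each $j\in C_\nu$ gives $E\{Y_\nu^2(1+n_\nu)\}\le\sigma^2|C_\nu^\circ|(2+f|C_\nu|)$. Thus

$$
E\frac{H_\nu^2}{1+n_\nu}\ge\frac{\{E(H_\nu Y_\nu)\}^2}{E\{Y_\nu^2(1+n_\nu)\}}\ge\frac{\sigma^2|C_\nu^\circ|}{16(2+f|C_\nu|)}.
$$

Summing over $\nu$, the Bayes risk is at least $cM/\{f(1+mh^G)\}$. On the other hand, $R^2\le LT^2$ by Lemma 3, and $T^2$ has prior mean $2M/f$. Integrating (8) proves the claim.

*Part (b).* Let the covariate take values more than $h$ apart, each shared by exactly $N$ clusters. The local constant smoother averages within these groups, so $\lambda=1/n$ with $n=Nf$.

Let $C_1$ be one group, and take $\mathbf t=\pm\mathbf 1_{C_1}$. Then $R=0$, $T^2=N/f$ and $t_y^*=\pm N$. The two populations give the same data when $s$ misses $C_1$. One of the two risks is thus at least $N^2\Pr(s\cap C_1=\emptyset)$, and

$$
b\ge n\Pr(s\cap C_1=\emptyset). \tag{14}
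$$

Under Bernoulli sampling this probability is $(1-f)^N\ge4^{-n}$, which proves the last claim.

Now define $\gamma$ by $\gamma^{-1}=\sum_{i=0}^{k+1}n^i/i!$. Sample outside $C_1$ by Bernoulli sampling with probability $f$. Independently, with probability $\gamma$ select nothing from $C_1$. Otherwise sample $C_1$ by Bernoulli sampling with probability $f/(1-\gamma)$. All inclusion probabilities equal $f$.

Let $X$ have degree at most $j$, where $1\le j\le k+1$. In the first case of the mixture, $z_i=-1$ on $C_1$. The Cauchy–Schwarz inequality then bounds the conditional second moment of $X$ by

$$
\sum_{i\le j}\binom Nif^i\,E_*X^2\le\gamma^{-1}E_*X^2.
$$

In the second case, $\gamma/(1-\gamma)\le1/n$, so Lemma 2 gives the bound $e\,3^jE_*X^2$. Therefore $EX^2\le(1+e\,3^j)E_*X^2\le10^jE_*X^2$, which is B2($k+1$).

Finally, $n\ge2(k+1)$ implies $\gamma^{-1}\le2n^{k+1}/(k+1)!$. By (14), $b\ge n\gamma\ge\frac12(k+1)!\,\lambda^k$. ∎
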